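\documentclass[10pt,conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{myassump}{Assumption}
\newtheorem{myclaim}{Claim}
\newtheorem{mytheorem}{Theorem}
\newtheorem{myproposition}{Proposition}
\newtheorem{mycorollary}{Corollary}
\newcommand{\V}{\mathcal{V}}

\title{{\LARGE {\bf A Counterexample to the Logarithmic Guarantee for Minimal Actuator Placement with Optimal Control Constraints}}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the placement of few actuators in a linear system so that it is controllable and a given state transfer meets an energy bound. The main theorem of Tzoumas, Rahimian, Pappas and Jadbabaie~\cite{TRPJ} states that a greedy algorithm solves a regularized form of this problem within a logarithmic factor $F$. We show that this theorem is false, so it has no proof at full strength. For every even $n\geq 6$ we give an $n$-state instance with $F=O(\log n)$ in which three actuators suffice and the algorithm selects at least $n-3$. Next, we prove that, unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm attains the factor $F$ on all systems. Finally, we prove the guarantee, with $2F$ in place of $F$, for systems whose single-actuator Gramians commute.
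\end{abstract}

\section{Introduction}\label{sec:intro}

A large network can usually be actuated at only a few of its nodes. When controllability is the only requirement, a greedy algorithm comes within a factor $O(\log n)$ of the fewest actuators, where $n$ is the number of states~\cite{Ols14}. However, a controllable system may still need a very large input. For this reason, the authors of~\cite{TRPJ} also bound the energy of one prescribed transfer, and state that a greedy algorithm retains a logarithmic guarantee.

Our aim was a simpler proof of that statement. We cannot give one, because the statement is false. Instead, we give a short disproof, and we prove the parts of the statement that survive.

The proof in~\cite{TRPJ} rests on the supermodularity of a regularized energy, which is derived from the invalid implication $0\preceq X\preceq Y\Rightarrow X^2\preceq Y^2$. Olshevsky~\cite{Ols18} pointed out this error in related papers, and showed that the \emph{average} control energy is not supermodular; see also~\cite{SCL}. Jadbabaie, Olshevsky, Pappas and Tzoumas~\cite{JOPT} showed that minimal \emph{reachability} is hard to approximate, assuming that NP has no randomized quasi-polynomial-time algorithms. The works~\cite{Ols18,JOPT} are the closest to ours, but neither decides the theorem of~\cite{TRPJ}: a greedy bound may hold without supermodularity, and minimal reachability imposes neither controllability nor an energy bound. Poor greedy performance is also known in sensor selection for Kalman filtering~\cite{YRS}.

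Specifically, we work with oscillators that complete whole periods within the time horizon, so that all Gramians are explicit. One node controls all the oscillators, and the greedy choices are then decided by a $2\times2$ matrix. Two further nodes are very useful together, but each is of little use alone, and the algorithm selects neither. The same Gramian formula shows that changing the algorithm does not help, unless $\mathrm{P}=\mathrm{NP}$.

Several ingredients are borrowed. A planar example is embedded through an orthogonal change of variables in~\cite{Ols18}, and a combinatorial instance is encoded in left eigenvectors in~\cite{Ols14}. Our encoding of label cover by vectors follows Arora, Babai, Stern and Sweedyk~\cite{ABSS}, and the random labeling that decodes it is standard. Our positive result adapts the classical analysis of greedy covering~\cite{Wol}. The only non-elementary result that we use without proof is the hardness of label cover~\cite{DS}, and the counterexample does not need it.

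Section~\ref{sec:form} recalls the problem and the statements of~\cite{TRPJ}. Section~\ref{sec:main} contains our results, Section~\ref{sec:ex} works out an instance with $100$ states, and Section~\ref{sec:conc} lists what remains open. The proofs are collected in the Appendix.

\section{Problem Formulation}\label{sec:form}

\paragraph*{Notation} We write $[n]\equiv\{1,\ldots,n\}$, $e_i$ for the standard basis vectors, $\mathrm{i}$ for the imaginary unit, $X^*$ for the conjugate transpose, and $\preceq$ for the positive semi-definite order. Norms are Euclidean or spectral, and logarithms are natural.

\subsection{Actuator Placement Model}

Consider the system $\dot x=Ax+Bu$ with nodes $\V\equiv[n]$, $n\geq2$, over a horizon of length $\tau$. An \emph{actuator set} $\Delta\subseteq\V$ determines $B=\sum_{i\in\Delta}e_ie_i^T$ and the Gramian
\[
\Gamma_\Delta=\sum_{i\in\Delta}\Gamma_i,\qquad
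\Gamma_i\equiv\int_0^\tau \mathrm{e}^{At}e_ie_i^T\mathrm{e}^{A^Tt}\,\mathrm{d}t .
\]
The system is controllable exactly when $\Gamma_\Delta\succ0$. In that case, the least energy that steers it from the origin to a unit vector $v$ is $v^T\Gamma_\Delta^{-1}v$.

\subsection{Actuator Placement Problem}

Given $E>0$, the problem of~\cite{TRPJ} and its regularized form are
\begin{align}
l^\circ&\equiv\min\{|\Delta|:\Gamma_\Delta\succ0,\ v^T\Gamma_\Delta^{-1}v\leq E\},\tag{I}\label{pr:I}\\
l^\star&\equiv\min\{|\Delta|:\phi(\Delta)\leq E\}.\tag{I$'$}\label{pr:Ip}
\end{align}
Here, with $\bar v_1,\ldots,\bar v_{n-1}$ an orthonormal basis of $v^\perp$,
\[
\phi(\Delta)\equiv v^T(\Gamma_\Delta+\epsilon I)^{-1}v
+\epsilon\sum_{i=1}^{n-1}\bar v_i^T(\Gamma_\Delta+\epsilon^2I)^{-1}\bar v_i .
\]
The function $\phi$ is non-increasing, and $\phi(\emptyset)=n/\epsilon$.

\begin{myassump}\label{as}
$0<\epsilon\leq1/E$ and $\phi(\V)<E$.
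\end{myassump}

\subsection{The Claimed Guarantees}

The \emph{greedy algorithm}~\cite[Algorithm~1]{TRPJ} starts from $\Delta=\emptyset$. While $\phi(\Delta)>E$, it adds a node $i\notin\Delta$ that minimizes $\phi(\Delta\cup\{i\})$. We denote by $\lambda_m$ the least eigenvalue of the Gramian of its output, and set
\[
F\equiv1+\log\frac{n\epsilon^{-1}-\phi(\V)}{E-\phi(\V)} .
\]

\begin{myclaim}[{\cite[Theorem~1]{TRPJ}}]\label{cl:1}
The greedy output satisfies $\Gamma_\Delta\succ0$, $\phi(\Delta)\leq E$ and $|\Delta|/l^\star\leq F$, where $F=O(\log n+\log\epsilon^{-1}+\log\frac1{E-\phi(\V)})$.
\end{myclaim}

For~\eqref{pr:I}, Algorithm~2 of~\cite{TRPJ} takes a tolerance $c>0$, chooses $\epsilon\in(0,1/E]$ by bisection, and returns the greedy output for that $\epsilon$.

\begin{myclaim}[{\cite[Theorem~2]{TRPJ}}]\label{cl:2}
This output satisfies $\Gamma_\Delta\succ0$, $v^T\Gamma_\Delta^{-1}v\leq(1+c)E$ and $|\Delta|/l^\star\leq F$, where
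\begin{equation}\label{eq:order}
F=O\Big(\log n+\log\frac1{c\lambda_mE}+\log\frac1{E-\phi(\V)}\Big).
\end{equation}
\end{myclaim}

\section{Limits of Actuator Selection with Constrained Energy}\label{sec:main}

We first record the valid part of the claims and a formula for Gramians. Then, we disprove the cardinality bound, show that it is out of reach for efficient algorithms unless $\mathrm{P}=\mathrm{NP}$, and recover it up to a factor of two for commuting Gramians.

\subsection{Two Basic Properties}

\begin{myproposition}[Feasibility]\label{prop:feas}
Under Assumption~\ref{as}, the greedy output satisfies $\phi(\Delta)\leq E$, $\Gamma_\Delta\succ0$ and $v^T\Gamma_\Delta^{-1}v\leq(1+\epsilon/\lambda_m)E$. Moreover,
\begin{equation}\label{eq:F}
1+\log n\leq F\leq1+\log\frac{n}{\epsilon(E-\phi(\V))}.
\end{equation}
\end{myproposition}

Thus, the only part of Claim~\ref{cl:1} in question is $|\Delta|/l^\star\leq F$.

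\begin{myproposition}[Gramians over Whole Periods]\label{prop:gram}
Let $A$ be real and diagonalizable over $\mathbb{C}$, with spectral decomposition $A=\frac{2\pi\mathrm{i}}{\tau}\sum_{j\in\mathbb{Z}}jP_j$. Then, $\Gamma_i=\tau\sum_jP_je_ie_i^TP_j^*$.
\end{myproposition}

\subsection{A Counterexample to the Greedy Guarantee}\label{sub:ce}

Fix an even $n\geq6$ and an integer $k$ with $2\leq k\leq n-4$. Set
\begin{gather*}
g\equiv\frac1{n-3+2k},\qquad \mu\equiv\frac1{8k},\qquad \beta\equiv\frac{1-\mu}2,\\
\tau\equiv n^{-3},\qquad E\equiv\frac1{\tau gk},
\end{gather*}
and consider the orthonormal vectors
\begin{align*}
v&\equiv\sqrt g\,(0,\sqrt k,\sqrt k,1,\ldots,1)^T,\\
w&\equiv(\sqrt\mu,\sqrt\beta,-\sqrt\beta,0,\ldots,0)^T .
\end{align*}
The projection of $e_1$ on $\{v,w\}^\perp$ has squared norm $1-\mu$. Hence, this space has an orthonormal basis $f_1,\ldots,f_{n-2}$ with $f_j^Te_1=\sqrt{(1-\mu)/(n-2)}$ for all $j$. Let
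\[
A\equiv\frac{2\pi}\tau\sum_{j=1}^{n/2-1}j\,(f_{2j}f_{2j-1}^T-f_{2j-1}f_{2j}^T).
\]
We call the nodes $4,\ldots,n$ \emph{decoys}.

\begin{mytheorem}[The Greedy Output]\label{th:ce}
For this system, let $0<\epsilon\leq\min\{1/E,\tau\mu\}$. Then, $\phi(\V)\leq3E/4$, so Assumption~\ref{as} holds, and $l^\star,l^\circ\leq3$. However ties are broken, the greedy output $\Delta$ consists of node $1$ and $j$ decoys, where
\begin{equation}\label{eq:out}
j>(1-\epsilon E)k,\qquad v^T\Gamma_\Delta^{-1}v=\frac kj\,E .
\end{equation}
\end{mytheorem}

Two choices of $k$ now dispose of the two claims.

\begin{mycorollary}[Claim~\ref{cl:1} Is False]\label{cor:1}
For every even $n\geq6$, the choice $k=n-4$, $\epsilon=\tau\mu$ satisfies Assumption~\ref{as} and gives
\[
|\Delta|\geq n-3,\qquad l^\star\leq3,\qquad F\leq1+\log(11n^2).
\]
In particular, $|\Delta|/l^\star>F$ for all even $n\geq40$.
\end{mycorollary}

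Since $|\Delta|/l^\star\leq n$ always, the worst-case ratio of the greedy algorithm has the same order as that of actuating every node.

\begin{mycorollary}[Claim~\ref{cl:2} Is False]\label{cor:2}
Fix $c>0$, and let $n=8k^2$ with $k\geq2$. For every $\epsilon\in(0,1/E]$, the greedy output either violates $v^T\Gamma_\Delta^{-1}v\leq(1+c)E$, or satisfies
\[
\frac{|\Delta|}{l^\star}\geq\frac{\sqrt{n/8}}{3(1+c)} .
\]
At the same time, each logarithm in~\eqref{eq:order} is $O(\log n)$ in absolute value, uniformly in $\epsilon$.
\end{mycorollary}

Therefore, no rule for choosing $\epsilon$, by bisection or otherwise, makes Claim~\ref{cl:2} true.

\subsection{Hardness of Approximation for Problems~\eqref{pr:I} and~\eqref{pr:Ip}}

One may still hope that another algorithm attains the factor $F$. As in~\cite{TRPJ}, we let an algorithm receive $\Gamma_1,\ldots,\Gamma_n$, $v$, $E$ and, for~\eqref{pr:Ip}, also $\epsilon$. We consider instances where these data are rational.

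\begin{mytheorem}[Inapproximability]\label{th:hard}
Fix an integer $C\geq1$. Unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm does either of the following:
\begin{enumerate}
\item for every instance that satisfies Assumption~\ref{as}, return $\Delta$ with $v^T(\Gamma_\Delta+\epsilon I)^{-1}v\leq n^CE$ and $|\Delta|\leq F^Cl^\star$;
\item for every feasible instance of~\eqref{pr:I}, return $\Delta$ with $\Gamma_\Delta\succ0$, $v^T\Gamma_\Delta^{-1}v\leq n^CE$ and $|\Delta|\leq(1+\log n)^Cl^\circ$.
\end{enumerate}
\end{mytheorem}

The first task asks for less than Claim~\ref{cl:1} promises. The second covers every $O(\log n)$-approximation of~\eqref{pr:I}, even one that exceeds the energy bound by a polynomial factor.

\subsection{A Guarantee for Commuting Gramians}

\begin{mytheorem}[A Restricted Form of Claim~\ref{cl:1}]\label{th:pos}
Suppose that Assumption~\ref{as} holds and that $\Gamma_1,\ldots,\Gamma_n$ commute. Then, the greedy output satisfies $|\Delta|/l^\star\leq F+\log n\leq2F$.
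\end{mytheorem}

\section{Examples and Discussion}\label{sec:ex}

\subsection{A Network with $100$ States}

Take $n=100$ in Corollary~\ref{cor:1}, so that $k=96$, $g=1/289$, $\epsilon/\tau=1/768$ and $\tau E=289/96\approx3.01$. Formulas~\eqref{eq:R} and~\eqref{eq:psi} of the Appendix give the following values, rounded to one decimal.
\[
\begin{array}{c|r}
\Delta&\tau\phi(\Delta)\\\hline
\{1\}&768.0\\
\{1,2\}\text{ or }\{1,3\}&330.5\\
\{1,4\}&210.0\\
\{1,2,4\}\text{ or }\{1,3,4\}&154.2\\
\{1,4,5\}&121.6\\
\{1,2,3\}\text{ or }\{1,2,3,4\}&1.5
\end{array}
\]
Nodes $2$ and $3$ both push strongly along $v$, but also along $w$, with opposite signs. These side effects cancel when the two act together, whereas either node alone is worth at most half a decoy. The algorithm therefore ends with $97$ actuators. Since $F<12.7$, Claim~\ref{cl:1} allows at most $38$.

The table also refutes the supermodularity asserted in~\cite[Proposition~2]{TRPJ}. Node $3$ lowers $\tau\phi$ by about $56$ when added to $\{1,4\}$, and by about $153$ when added to $\{1,2,4\}$.

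\subsection{The Role of the Spectrum}

Let $A$ be skew-symmetric with eigenvalues in $(2\pi\mathrm{i}/\tau)\mathbb{Z}$. If these are simple, then by Proposition~\ref{prop:gram} each $\Gamma_i$ is a linear combination of the $P_j$, and Theorem~\ref{th:pos} applies. The matrix of Section~\ref{sub:ce} differs only in having one double eigenvalue.

Nevertheless, the failure does not need an exact multiplicity. For fixed $n$ and $\epsilon$, it rests on finitely many strict inequalities between continuous functions of $A$. It thus persists under small perturbations, including ones that make $A$ asymptotically stable.

\section{Concluding Remarks}\label{sec:conc}

The greedy algorithm of~\cite{TRPJ} returns a feasible set for~\eqref{pr:Ip}, but this set can exceed the optimum by a factor of order $n$. Unless $\mathrm{P}=\mathrm{NP}$, the claimed guarantee requires a restriction on the system, and commuting Gramians suffice up to a factor of two. Our negative results use finite horizons and frequencies that grow polynomially with $n$. We have not determined the best ratio when $\|A\|$ and $\tau$ are bounded, or for infinite-horizon Gramians.

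\appendices
\section{Proofs of the Main Results}

We use two consequences of the Cauchy--Schwarz inequality. For $X\succ0$, $z\neq0$ and $t>0$,
\begin{equation}\label{eq:cs}
\begin{gathered}
y^TX^{-1}y\geq (z^Ty)^2/z^TXz,\\
X\succeq t\,yy^T\ \Rightarrow\ y^TX^{-1}y\leq1/t .
\end{gathered}
\end{equation}

\subsection{Proposition~\ref{prop:feas}}

The algorithm stops with $\phi(\Delta)\leq E$, because $\phi(\V)<E$. For controllability we argue as in~\cite{TRPJ}. Let $q_j$ be orthonormal eigenvectors of $\Gamma_\Delta$ with eigenvalues $\lambda_j$, and let $p_j\equiv(v^Tq_j)^2$. For any $\Delta$,
\begin{equation}\label{eq:spec}
\phi(\Delta)=\sum_{j=1}^n\Big[\frac{p_j}{\lambda_j+\epsilon}+\frac{\epsilon(1-p_j)}{\lambda_j+\epsilon^2}\Big].
\end{equation}
Each summand is positive, and equals $1/\epsilon$ if $\lambda_j=0$. As $n\geq2$, a singular $\Gamma_\Delta$ would give $\phi(\Delta)>1/\epsilon\geq E$. The energy bound follows from $1/\lambda_j\leq(1+\epsilon/\lambda_m)/(\lambda_j+\epsilon)$. Finally,~\eqref{eq:F} follows from $n(E-\phi(\V))\leq n\epsilon^{-1}-\phi(\V)\leq n\epsilon^{-1}$. \hfill$\blacksquare$

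\subsection{Proposition~\ref{prop:gram}}

We have $\mathrm{e}^{At}=\sum_j\mathrm{e}^{2\pi\mathrm{i}jt/\tau}P_j$ and $\mathrm{e}^{A^Tt}=(\mathrm{e}^{At})^*$. In the definition of $\Gamma_i$, the terms with two distinct indices integrate to zero over $[0,\tau]$. \hfill$\blacksquare$

\subsection{Theorem~\ref{th:ce}}

Let $\eta\equiv\epsilon/\tau$. The hypotheses give
\[
\eta\leq gk,\qquad \eta\leq\mu,\qquad g(2k+1)\leq1,\qquad g>\frac1{3n}.
\]

\emph{Reduction to the plane.} The kernel of $A$ is spanned by $v$ and $w$. The other eigenvalues, $\pm2\pi\mathrm{i}j/\tau$, are simple, with eigenvectors $(f_{2j-1}\mp\mathrm{i}f_{2j})/\sqrt2$. By Proposition~\ref{prop:gram}, in the basis $v,w,f_1,\ldots,f_{n-2}$,
\[
\Gamma_\Delta=\tau\begin{bmatrix}M_\Delta&0\\0&H_\Delta\end{bmatrix},\quad
M_\Delta=\sum_{i\in\Delta}\begin{bmatrix}v_i^2&v_iw_i\\v_iw_i&w_i^2\end{bmatrix},
\]
with $M_{\{1\}}=\mathrm{diag}(0,\mu)$ and $H_{\{1\}}=\frac{1-\mu}{n-2}I$. Hence, $\tau\phi=\psi+R$, where
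\begin{align*}
\psi(\Delta)&\equiv[(M_\Delta+\eta I)^{-1}]_{11},\\
R(\Delta)&\equiv\epsilon[(M_\Delta+\epsilon\eta I)^{-1}]_{22}+\epsilon\,\mathrm{tr}\,(H_\Delta+\epsilon\eta I)^{-1}.
\end{align*}
If $1\in\Delta$, then $\Gamma_\Delta\succeq\Gamma_1$. Using~\eqref{eq:cs}, $\epsilon\leq\tau\mu$ and $\mu\leq1/16$, we get
\begin{equation}\label{eq:R}
0<R(\Delta)\leq\tau\Big(1+\frac{(n-2)^2}{15}\Big)<\frac1{6n}<\frac g2 .
\end{equation}

Next, let $\Delta$ consist of node $1$, $j$ decoys, and $s$ of the nodes $2,3$. For $s=0$ and $s=2$ the matrix $M_\Delta$ is diagonal, while for $s=1$
\[
M_\Delta=\begin{bmatrix}g(j+k)&\pm\sqrt{gk\beta}\\\pm\sqrt{gk\beta}&\mu+\beta\end{bmatrix}.
\]
Taking a Schur complement gives
\begin{equation}\label{eq:psi}
\psi(\Delta)=\frac1{\eta+g(j+\theta_s)},
\end{equation}
where $\theta_0=0$, $\theta_2=2k$ and, since $\mu+\beta\geq1/2$,
\[
\theta_1=\frac{k(\eta+\mu)}{\eta+\mu+\beta}\leq4k\mu=\frac12 .
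\]

\emph{Three nodes suffice.} The set $\{1,2,3\}$ has $M_\Delta=\mathrm{diag}(2gk,1)$ and $H_\Delta\succ0$, so it gives controllability and energy $E/2$. As $\tau E=1/(gk)\geq2$, formulas~\eqref{eq:R} and~\eqref{eq:psi} give
\[
\tau\phi(\V)\leq\tau\phi(\{1,2,3\})<\frac{\tau E}2+\frac g2\leq\frac34\tau E .
\]

\emph{The first choice is node $1$.} The algorithm makes a first choice, since $\phi(\emptyset)=n/\epsilon>E$. By~\eqref{eq:R} and~\eqref{eq:psi}, $\tau\phi(\{1\})<1/\eta+g/2$. For $i\neq1$, the matrix $M_{\{i\}}$ has eigenvalues $0$ and $r\equiv v_i^2+w_i^2\leq1$, the latter with eigenvector $(v_i,w_i)^T$. Keep only the two corresponding summands of~\eqref{eq:spec}. As $v_i^2\geq g$ and $\eta\leq1$,
\[
\tau\phi(\{i\})\geq\frac1\eta+\frac{v_i^2/r}{r+\eta}\geq\frac1\eta+\frac g2 .
\]

\emph{The later choices are decoys.} Suppose that the current set consists of node $1$ and $j\leq k$ decoys. An unused decoy exists, because $k<n-3$. By~\eqref{eq:psi}, the value of $\psi$ after adding node $2$ or $3$ exceeds its value after adding a decoy by at least
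\[
\frac1{\eta+g(j+\frac12)}-\frac1{\eta+g(j+1)}\geq\frac g2,
\]
since both denominators are at most $g(2k+1)\leq1$. By~\eqref{eq:R}, the term $R$ cannot close this gap. So the algorithm either stops or adds a decoy.

\emph{Termination.} If the algorithm reaches $k+1$ decoys, it stops, because then
\[
\tau\phi(\Delta)<\frac1{g(k+1)}+\frac g2\leq\frac1{gk}-\frac g2<\tau E .
\]
Hence, the output is node $1$ with some number $j$ of decoys. It satisfies $1/(\eta+gj)<\tau\phi(\Delta)\leq1/(gk)$, that is, $j>k-\eta/g=(1-\epsilon E)k\geq0$. Its energy is $1/(\tau gj)=kE/j$. \hfill$\blacksquare$

\subsection{Corollaries~\ref{cor:1} and~\ref{cor:2}}

For $k=n-4$ and $\epsilon=\tau\mu$,
\[
\frac3{8k}\leq\epsilon E=\frac{3k+1}{8k^2}\leq\frac1{2k}.
\]
Thus, Theorem~\ref{th:ce} applies and gives $j>k-1/2$, so $|\Delta|\geq k+1=n-3$. By~\eqref{eq:F}, $F\leq1+\log(4n/(\epsilon E))\leq1+\log(11n^2)$, which is less than $(n-3)/3$ for $n\geq40$.

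For $n=8k^2$ we have $g\leq1/n$, so $1/E=\tau gk\leq\tau\mu$. Thus, Theorem~\ref{th:ce} applies to every $\epsilon\in(0,1/E]$. By~\eqref{eq:out}, an energy of at most $(1+c)E$ forces $j\geq k/(1+c)$, while $l^\star\leq3$. Lastly, the output has $M_\Delta=\mathrm{diag}(gj,\mu)$ with $j\geq1$, and $H_\Delta\succeq H_{\{1\}}$, so $\tau/(3n)\leq\lambda_m\leq\tau$. Together with $2n^3\leq E\leq3n^4$ and $E/4\leq E-\phi(\V)\leq E$, this bounds the logarithms in~\eqref{eq:order}. \hfill$\blacksquare$

\subsection{Theorem~\ref{th:hard}}

A \emph{label cover} instance is a bipartite multigraph whose edges $\xi=(x,y)$ carry positive weights $\omega_\xi$, summing to one, and partial maps $\pi_\xi:[s]\to[s]$. A labeling of the vertices by $[s]$ satisfies $\xi$ if $\pi_\xi$ sends the label of $x$ to that of $y$. The \emph{value} is the largest total weight that a labeling satisfies. We use the following result~\cite[Corollary~1.4]{DS}: for every constant $d>0$, given an instance of size $N$ with $s\leq N$, it is NP-hard to distinguish value $1$ from value at most $(\log N)^{-d}$. We take $d=2C+2$ and discard isolated vertices.

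\emph{Construction.} Let $\omega_x\equiv\frac12\sum_{\xi\ni x}\omega_\xi$, so that $\sum_x\omega_x=1$. Replace each vertex $x$ by $\lceil N\omega_x\rceil$ \emph{clones}, at most $2N$ in all. For each edge $\xi=(x,y)$, join every clone of $x$ to every clone of $y$ by a \emph{link} $h$ with $\pi_h\equiv\pi_\xi$. Repeat all links equally often so that their number $L$ is a perfect square.

Let $\mathcal{I}$ be the disjoint union of three sets: the set $\mathcal{R}$ of pairs $(h,\sigma)$, with $h$ a link and $0\leq\sigma\leq s$; the set $\mathcal{L}$ of pairs (clone, label); and $\mathcal{M}\equiv\{0,\ldots,s\}$. The nodes are $\V\equiv\mathcal{I}\times[2]$, so $n=2|\mathcal{I}|$ is polynomial in $N$. Set
\[
\tau\equiv1,\quad K\equiv3n^C,\quad E\equiv6K^{-2},\quad \epsilon\equiv n^{-3}K^{-4}.
\]
Define $W\equiv I+Z$ on $\mathbb{R}^{\mathcal{I}}$ by $Ze_i=0$ for $i\in\mathcal{R}$, and
\begin{align*}
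Ze_{x,\sigma}&=K\textstyle\sum_{h\ni x}(e_{h,0}-e_{h,\pi_h(\sigma)}),&&x\text{ a left clone},\\
Ze_{y,\sigma}&=K\textstyle\sum_{h\ni y}e_{h,\sigma},&&y\text{ a right clone},\\
Ze_\sigma&=\textstyle\sum_he_{h,\sigma}+\sum_{i\in\mathcal{L}}e_i,&&\sigma\in\mathcal{M}.
\end{align*}
The first sum omits the links for which $\pi_h(\sigma)$ is undefined. The matrix $W$ is triangular with unit diagonal, and $\|W\|\leq nK/2$.

Partition $\mathcal{I}$ into one block $\{h\}\times\{0,\ldots,s\}$ for each link, and singletons. Let $\Pi_1,\Pi_2,\ldots$ be the coordinate projections on the parts. Define
\[
A\equiv2\pi\sum_jj\,W^{-1}\Pi_jW\otimes J,\qquad J\equiv\begin{bmatrix}0&-1\\1&0\end{bmatrix},
\]
and $v\equiv b\otimes e_1$, where $b\equiv L^{-1/2}\sum_he_{h,0}$.

The spectral projections of $A$ are $W^{-1}\Pi_jW\otimes Q_\pm$, with $Q_\pm\equiv(I\mp\mathrm{i}J)/2$. As $Q_\pm e_te_t^TQ_\pm^*=Q_\pm/2$ for $t\in[2]$, Proposition~\ref{prop:gram} gives
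\begin{align*}
\Gamma_\Delta&=\tfrac12W^{-1}G_\Delta W^{-T}\otimes I,\\
G_\Delta&\equiv\sum_{(i,t)\in\Delta}\sum_j\Pi_jWe_ie_i^TW^T\Pi_j .
\end{align*}
So the input data are rational and computable in polynomial time. Since $Wb=b$,
\begin{equation}\label{eq:en}
v^T(\Gamma_\Delta+\epsilon I)^{-1}v=2b^T(G_\Delta+2\epsilon WW^T)^{-1}b,
\end{equation}
and the same holds with $0$ in place of $\epsilon$ if $G_\Delta\succ0$.

\emph{Value $1$ gives a small feasible set.} Give each clone the label of its vertex in a labeling of value $1$. Let $\Delta$ consist of the nodes $(i,1)$, with $i$ one of these pairs or $i\in\mathcal{M}$. Then, $|\Delta|\leq4N$. The indices in $\mathcal{M}$ alone give $G_\Delta\succeq I$, so $\|\Gamma_\Delta^{-1}\|\leq n^2K^2/2$.

In the block of a link $h$, its two ends contribute $K^2(pp^T+qq^T)$, for vectors with $p+q=e_{h,0}$. This matrix dominates $\frac12K^2e_{h,0}e_{h,0}^T$. As $G_\Delta$ is block diagonal,~\eqref{eq:cs} and~\eqref{eq:en} give $v^T\Gamma_\Delta^{-1}v\leq4K^{-2}$. Therefore,
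\[
\phi(\Delta)\leq4K^{-2}+\epsilon n\|\Gamma_\Delta^{-1}\|\leq5K^{-2}.
\]
Hence, Assumption~\ref{as} holds, $l^\star,l^\circ\leq4N$, and $F\leq1+\log(n^4K^6)=O(\log N)$ by~\eqref{eq:F}.

\emph{Low energy covers every link.} Now let the instance and $\Delta$ be arbitrary. Call $i\in\mathcal{I}$ \emph{selected} if $(i,t)\in\Delta$ for some $t$. Call a link $h=(x,y)$ \emph{covered} if $\pi_h(\sigma)=\sigma'$ for some selected $(x,\sigma)$ and $(y,\sigma')$.

Suppose that $h$ is not covered. Let $z$ be the indicator vector of the set consisting of $(h,0)$ and all $(h,\pi_h(\sigma))$ with $(x,\sigma)$ selected. Then, $z^TWe_i=0$ for every selected $i\in\mathcal{L}$, while $\sum_{i\in\mathcal{R}\cup\mathcal{M}}(z^TWe_i)^2=2\|z\|^2$. Each index occurs at most twice in $\Delta$, so $z^TG_\Delta z\leq4\|z\|^2$. Also, $2\epsilon WW^T\preceq I$. By~\eqref{eq:cs} and~\eqref{eq:en},
\[
v^T(\Gamma_\Delta+\epsilon I)^{-1}v\geq\frac2{5L(s+1)}\geq\frac4{5n}>n^CE .
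\]
Thus, a set that meets the energy bound of either task covers every link.

\emph{A small cover gives a good labeling.} Let $\Delta$ cover every link. For each vertex $x$, take a clone with the fewest selected labels, say $m_x\geq1$. Then, $\sum_xN\omega_xm_x\leq|\Delta|$. Give $x$ one of these labels, uniformly and independently. An edge $(x,y)$ is satisfied with probability at least $1/(m_xm_y)$. By the inequality of arithmetic and geometric means and by convexity, the value is at least
\[
\sum_{\xi=(x,y)}\omega_\xi\Big(\frac{m_x+m_y}2\Big)^{-2}\geq\Big(\sum_x\omega_xm_x\Big)^{-2}\geq\frac{N^2}{|\Delta|^2}.
\]

\emph{Conclusion.} Run an algorithm for either task, halting it at its polynomial time bound. Accept if it returns a set that covers every link and has fewer than $N(\log N)^{C+1}$ nodes. If the value is $1$, it returns a cover of size $O(N(\log N)^C)$, so we accept for all large $N$. If the value is at most $(\log N)^{-2C-2}$, no acceptable set exists. Hence, $\mathrm{P}=\mathrm{NP}$. \hfill$\blacksquare$

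\subsection{Theorem~\ref{th:pos}}

Use a common orthonormal eigenbasis of the $\Gamma_i$ in~\eqref{eq:spec}. Then, $p_j$ does not depend on $\Delta$, and $\lambda_j$ is a sum of non-negative contributions from the nodes of $\Delta$. Each summand is convex and decreasing in $\lambda_j$. So the decrease of $\phi$ due to a new node can only shrink as $\Delta$ grows.

Let $\Delta_0,\ldots,\Delta_l$ be the greedy sets, and let $d_t\equiv\phi(\Delta_t)-E$. For $t<l$ and any $S\subseteq\V$, this property and the greedy rule give
\begin{align}
\phi(\Delta_t)-\phi(S)&\leq\phi(\Delta_t)-\phi(\Delta_t\cup S)\nonumber\\
&\leq|S|(d_t-d_{t+1}).\label{eq:gain}
\end{align}
If $l^\star=1$, then $l=1$, so assume $l\geq l^\star\geq2$. With $S$ optimal,~\eqref{eq:gain} gives $d_{t+1}\leq(1-1/l^\star)d_t$. With $S=\V$ and $t=l-2$, it gives $E-\phi(\V)\leq nd_{l-2}$, because $d_{l-1}>0$. Combining the two,
\[
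E-\phi(\V)\leq n\,\mathrm{e}^{-(l-2)/l^\star}\big(n\epsilon^{-1}-\phi(\V)\big).
\]
That is, $(l-2)/l^\star\leq F-1+\log n$. As $2/l^\star\leq1$, we obtain $l/l^\star\leq F+\log n$, which is at most $2F$ by~\eqref{eq:F}. \hfill$\blacksquare$

\begin{thebibliography}{9}

\bibitem{TRPJ} V.~Tzoumas, M.~A. Rahimian, G.~J. Pappas, and A.~Jadbabaie, ``Minimal actuator placement with optimal control constraints,'' arXiv:1503.04693, 2015.

\bibitem{Ols14} A.~Olshevsky, ``Minimal controllability problems,'' \emph{IEEE Trans. Control Netw. Syst.}, vol.~1, no.~3, pp.~249--258, 2014.

\bibitem{Ols18} A.~Olshevsky, ``On (non)supermodularity of average control energy,'' \emph{IEEE Trans. Control Netw. Syst.}, 2018; arXiv:1609.08706.

\bibitem{SCL} T.~H. Summers, F.~L. Cortesi, and J.~Lygeros, ``Corrections to `On submodularity and controllability in complex dynamical networks','' \emph{IEEE Trans. Control Netw. Syst.}, 2018.

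\bibitem{JOPT} A.~Jadbabaie, A.~Olshevsky, G.~J. Pappas, and V.~Tzoumas, ``Minimal reachability is hard to approximate,'' \emph{IEEE Trans. Autom. Control}, 2019; arXiv:1710.10244.

\bibitem{YRS} L.~Ye, S.~Roy, and S.~Sundaram, ``On the complexity and approximability of optimal sensor selection for Kalman filtering,'' arXiv:1711.01920, 2017.

\bibitem{ABSS} S.~Arora, L.~Babai, J.~Stern, and Z.~Sweedyk, ``The hardness of approximate optima in lattices, codes, and systems of linear equations,'' \emph{J. Comput. Syst. Sci.}, vol.~54, no.~2, pp.~317--331, 1997.

\bibitem{Wol} L.~A. Wolsey, ``An analysis of the greedy algorithm for the submodular set covering problem,'' \emph{Combinatorica}, vol.~2, no.~4, pp.~385--393, 1982.

\bibitem{DS} I.~Dinur and D.~Steurer, ``Analytical approach to parallel repetition,'' in \emph{Proc. ACM STOC}, 2014; numbering as in arXiv:1305.1979.

\end{thebibliography}

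\end{document}
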